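# Sharp Exponents for the Tradeoff between Linear Relaxation Size and Rectangular Branching in Polynomial Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much branching can be saved by enlarging the linear relaxations used to minimize a polynomial of fixed degree $\delta\ge2$ over an $n$-dimensional box, to a fixed accuracy relative to its range. For $\delta\le r\le n$, the Reformulation-Linearization Technique (RLT) of order $r$ is shown to have relative gap $O((n/r)^{(\delta-1)/2})$, and to require at most $2^{O(n)}(n/r)^{\gamma n}$ leaves under bisection, where $\gamma=(\delta-1)/(2\delta)$. We then consider all linear relaxations, with any auxiliary variables, that have at most $e^s$ inequalities, do not depend on the objective function, and do not weaken when the box shrinks. For $s\ge\delta\log(9n)$ and $n/s\to\infty$, the least worst-case number of leaves attainable with such relaxations and any rectangular branching rule is $(n/s)^{(\gamma+o(1))n}$. Hence RLT attains the optimal exponent throughout this range. Both bounds follow from one expansion of convolutions into products of bound factors.

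**Key words.** Reformulation-linearization, polynomial programs, branch and bound, extended formulations, lower bounds.

## 1. Introduction

This paper concerns the effort needed to solve the polynomial program

$$\mathrm{PP}(\Omega):\quad \text{Minimize }\{\phi_0(x):\ \phi_i(x)\ge0\ \text{ for } i=1,\dots,R,\ \ x\in\Omega\},$$

where $\Omega=[-1,1]^n$ and each $\phi_i$ has degree at most $\delta\ge2$. We write $\|\phi\|=\max_\Omega|\phi|$ and scale the data so that $\|\phi_i\|\le1$. The degree $\delta$ and a tolerance $\varepsilon\in(0,1]$ are fixed, while $n$ is large. The problem is *box constrained* if $R=0$.

Sherali and Tuncbilek (1992) solve PP$(\Omega)$ by partitioning $\Omega$ into boxes and linearizing products of bound factors over each box. They close by observing that further implied constraints tighten the linear program but enlarge it, and they leave the proper balance open. One may raise the order of the products, as Sherali and Adams (1990) do for 0–1 problems. One may also discard products (Dalkiran and Sherali, 2013), or introduce other auxiliary variables. This leads to two questions. How much branching does a relaxation of a given size save? Could some other linearization of that size save much more?

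The strength of RLT is best understood at the two ends of its hierarchy. At the lowest order, Boland et al. (2017) found a worst-case gap of order $\sqrt n$ for bilinear functions, and the exponent $(\delta-1)/2$ for higher degrees is implicit in Bohnenblust and Hille (1931). De Klerk and Laurent (2010) give error bounds for orders above $n$. In between, the rate $\sqrt{n/r}$ for bilinear forms appears in the sampling estimates of Rudelson and Vershynin (2007), while O'Donnell and Schramm (2019) treat random and spectrally expanding instances. Related guarantees for semidefinite relaxations are due to Bhattiprolu et al. (2017) and Hsieh et al. (2024).

Lower bounds for arbitrary linear formulations rest on the factorization argument of Yannakakis (1991). Chan et al. (2016), Göös et al. (2016), and Kothari et al. (2017) compare nonnegative factorizations with sums of nonnegative functions of few variables, after embedding the problem in a larger one. Kothari and Lin (2026) and Pelleriti and Pokutta (2026) use noise operators to obtain nearly exponential and exponential bounds, which also hold for semidefinite programs. Fawzi (2021) and Ghosh (2026) treat linear relaxations over the sphere. These results concern a single relaxation. Work on tree sizes includes exponential bounds for integer programs (Dey et al., 2023) and estimates of the number of boxes that accumulate near a minimizer (Du and Kearfott, 1994; Wechsung et al., 2014).

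We answer both questions in the worst case, up to lower order terms. Suppose that each box receives a linear relaxation with at most $e^s$ inequalities, which is independent of the objective and does not weaken when the box shrinks. Let $\mathcal N(n,s)$ be the least worst-case number of leaves that can then be achieved on box constrained problems. We prove that

$$\log\mathcal N(n,s)=\gamma\,n\log\frac ns+O\Big(n\log\log\frac ns\Big),\qquad \gamma=\frac{\delta-1}{2\delta},\tag{1}$$

whenever $s\ge\delta\log(9n)$ and $n/s$ exceeds a constant depending on $\delta$. RLT with bisection attains (1). In the same range, the best worst-case gap at the root is $(n/s)^{(\delta-1)/2}$, up to powers of $\log(n/s)$. In particular, such relaxations of size $2^{o(n)}$ force $2^{\omega(n)}$ leaves, although evaluating the objective on a grid of $2^{O(n)}$ points solves the problem to the same accuracy.

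Section 2 develops the expansion on which both bounds depend. Section 3 applies it to RLT, and Section 4 to arbitrary linear relaxations. Section 5 gives an example, and Section 6 lists some remaining questions. Throughout, $C$ and $c$ denote positive constants that depend only on $\delta$ and may change from line to line. Logarithms are natural unless a base is shown, and $\nu[\cdot]$ denotes an optimal value.

## 2. An Expansion in Bound Factor Products

Let $B=\prod_j[l_j,u_j]\subseteq\Omega$ have center $\bar x$ and half-widths $w_j$. Its *bound factors* are $x_j-l_j$ and $u_j-x_j$. Assigning a value to each linearized monomial amounts to choosing a linear functional on polynomials. Let $\mathcal R_r(B)$ be the set of linear functionals $L$ on polynomials of degree at most $r$ such that $L(1)=1$ and $L$ is nonnegative on each product of at most $r$ bound factors, repetitions allowed. For $\delta\le r\le n$, the RLT relaxation of order $r$ is

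$$\mathrm{LP}_r(B):\quad\text{Minimize }\{L(\phi_0):\ L(\phi_i)\ge0\ \text{ for } i=1,\dots,R,\ \ L\in\mathcal R_r(B)\}.$$

The number of products is $\binom{2n+r}{r}\le(9n/r)^r$. The case $r=\delta$ is the relaxation of Sherali and Tuncbilek. We keep the products of lower order, which need not be redundant when bounds coincide (Barros-González et al., 2026).

We will use the identity

$$\prod_{i=1}^k f_i\pm\prod_{i=1}^k g_i=2^{1-k}\sum_{\substack{v\in\{-1,1\}^k\\ v_1\cdots v_k=\pm1}}\ \prod_{i=1}^k(f_i+v_ig_i).\tag{2}$$

It shows that, for $L\in\mathcal R_r(B)$ and $k\le r$,

$$\Big|L\Big(\prod_{i=1}^k(x_{j_i}-\bar x_{j_i})\Big)\Big|\le\prod_{i=1}^k w_{j_i}.\tag{3}$$

For a function $a$ on $\{-1,1\}^m$, the norms $\|a\|_1$ and $\|a\|_2$ refer to the uniform probability measure. We write $a(\sigma)=\sum_I\hat a(I)\sigma^I$, where $\sigma^I=\prod_{i\in I}\sigma_i$. If $a$ has degree at most $\delta$, then

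$$\|a\|_2\le e^\delta\|a\|_1\tag{4}$$

(O'Donnell, 2014, Theorem 9.22). For any two functions $a,b$ on $\{-1,1\}^m$, define the multilinear polynomial

$$(a\star b)(z)=\mathbb E\Big[a(\sigma)b(\tau)\prod_{i=1}^m\Big(1+\frac{\sigma_i\tau_iz_i}{9}\Big)\Big]=\sum_I9^{-|I|}\hat a(I)\hat b(I)z^I,\tag{5}$$

where $\sigma,\tau$ are independent and uniform. This is the convolution of $a$ and $b$, damped by a fixed amount of noise. The following lemma is in the spirit of the decompositions of Göös et al. (2016) and Kothari et al. (2017), and of the use of noise by Kothari and Lin (2026). It is exact and requires no additional variables, which is what allows us to obtain sharp exponents.

**LEMMA 1.** *If $a,b\ge0$ on $\{-1,1\}^m$, then there are coefficients $\pi_{I,v}\ge0$, indexed by $I\subseteq\{1,\dots,m\}$ and $v\in\{-1,1\}^I$, such that*

$$a\star b=\sum_{I,v}\pi_{I,v}\prod_{i\in I}(1+v_iz_i)\qquad\text{and}\qquad\sum_{I,v}4^{|I|}\pi_{I,v}\le\|a\|_2\|b\|_2.\tag{6}$$

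*Proof.* Call the second sum in (6) the weight of the expansion. We use induction on $m$, the case $m=0$ being immediate. Write $a=a_0+\sigma_ma_1$ and $b=b_0+\tau_mb_1$, where the four new functions depend on $m-1$ variables. Then $|a_1|\le a_0$, $|b_1|\le b_0$, and

$$a\star b=a_0\star b_0+\tfrac19z_m\,(a_1\star b_1).$$

For $\eta=\pm1$, put $f^{[\eta]}=\max\{\eta f,0\}$. We claim that

$$a\star b=\frac12\sum_{\eta}\Big(a_0+\frac\eta3|a_1|\Big)\star\Big(b_0-\frac\eta3|b_1|\Big)+\frac19\sum_{\eta,\eta'}(1+\eta\eta'z_m)\,\big(a_1^{[\eta]}\star b_1^{[\eta']}\big).\tag{7}$$

Indeed, the first part equals $a_0\star b_0-\frac19|a_1|\star|b_1|$, and the second equals $\frac19|a_1|\star|b_1|+\frac19z_m(a_1\star b_1)$.

All functions convolved in (7) are nonnegative, so the induction hypothesis applies to each pair. By the Cauchy–Schwarz inequality and the parallelogram law, the first part has weight at most

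$$\big(\|a_0\|_2^2+\tfrac19\|a_1\|_2^2\big)^{1/2}\big(\|b_0\|_2^2+\tfrac19\|b_1\|_2^2\big)^{1/2}.$$

In the second part, the new bound factor multiplies the weight by 4. Since $\sum_\eta\|f^{[\eta]}\|_2\le\sqrt2\|f\|_2$, this part has weight at most $\frac89\|a_1\|_2\|b_1\|_2$. Another application of the Cauchy–Schwarz inequality bounds the total by

$$\big(\|a_0\|_2^2+\|a_1\|_2^2\big)^{1/2}\big(\|b_0\|_2^2+\|b_1\|_2^2\big)^{1/2}=\|a\|_2\|b\|_2.\qquad\square$$

Long products thus have very small coefficients, and a relaxation that omits them loses little.

**LEMMA 2.** *Let $L$ be a linear functional on multilinear polynomials of degree at most $t$ in $z_1,\dots,z_m$. Suppose that $L$ is nonnegative on all products $\prod_{i\in I}(1+v_iz_i)$ with $0\le|I|\le t$. Extend $L$ by setting $L(z^I)=0$ for $|I|>t$. Then, for all $a,b\ge0$,*

$$L(a\star b)\ge-2^{-t}L(1)\|a\|_2\|b\|_2 .$$

*Proof.* By (2), $|L(z^I)|\le L(1)$ for every $I$. A product with $|I|>t$ factors therefore has value at least $-2^{|I|}L(1)\ge-2^{-t}4^{|I|}L(1)$. The remaining products have nonnegative values, and (6) gives the result. $\square$

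## 3. An RLT Based Branch and Bound Algorithm

We first bound the value that RLT can assign to a homogeneous polynomial.

**LEMMA 3.** *Let $1\le k\le\delta\le r\le n$, and let $A$ be a $k$-linear form with $|A|\le1$ on $\Omega^k$. Then every $L\in\mathcal R_r(\Omega)$, regarded as acting on polynomials in $y$, satisfies*

$$|L(A(y,\dots,y))|\le C(n/r)^{(k-1)/2}.$$

*Proof.* For $k=1$, the absolute values of the coefficients of $A$ sum to at most 1, and (3) suffices.

Let $k\ge2$. Put $m=(k-1)n$ and $z=(z^1,\dots,z^{k-1})\in\mathbb R^m$, and write $A(z^1,\dots,z^{k-1},y)=\sum_jy_jA_j(z)$. Each $A_j$ is multilinear and homogeneous of degree $k-1$. On $\{-1,1\}^m$, the function $a=1-\sum_j|A_j|$ takes values in $[0,1]$. Hence (4) gives $\sum_j\|A_j\|_2\le C$.

Choose $\theta=\sqrt{r/(\delta n)}$ and $b(\tau)=\prod_i(1+\theta\tau_i)\ge0$. Then $\hat b(I)=\theta^{|I|}$ and

$$\|b\|_2=(1+\theta^2)^{m/2}\le e^{r/2}\le2^r.$$

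Since $a+\sum_{j,\eta}A_j^{[\eta]}=1$ and $\sum_\eta\eta A_j^{[\eta]}=A_j$, definition (5) yields the polynomial identity

$$(a\star b)(z)+\sum_{j,\eta}(1+\eta y_j)\big(A_j^{[\eta]}\star b\big)(z)=1+(\theta/9)^{k-1}\sum_jy_jA_j(z).\tag{8}$$

Delete all monomials whose degree in $z$ exceeds $r-1$. This leaves the right side unchanged. Now substitute $z^1=\dots=z^{k-1}=y$ and apply $L$. The functionals

$$f\mapsto L\big(f(y,\dots,y)\big)\qquad\text{and}\qquad f\mapsto L\big((1+\eta y_j)f(y,\dots,y)\big)$$

satisfy the hypothesis of Lemma 2 with $t=r-1$, and their values at $f=1$ are at most 2. Consequently,

$$1+(\theta/9)^{k-1}L(A(y,\dots,y))\ge-4\Big(\|a\|_2+\sum_{j,\eta}\|A_j^{[\eta]}\|_2\Big)\ge-C.$$

Applying this also to $-A$ completes the proof. $\square$

**THEOREM 1 (Error of RLT).** *Let $\deg\phi\le\delta\le r\le n$ and $\|\phi\|\le1$. Let $B\subseteq\Omega$ have center $\bar x$ and half-widths at most $h$, where $h>0$. Write $\phi(x)=\phi(\bar x)+\sum_{k=1}^\delta\psi_k(x-\bar x)$, with $\psi_k$ homogeneous of degree $k$. Then every $L\in\mathcal R_r(B)$ satisfies*

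$$|L(\psi_k(x-\bar x))|\le Ch^k(n/r)^{(k-1)/2}\qquad\text{for }k=1,\dots,\delta.\tag{9}$$

*In particular, $\nu[\mathrm{PP}(\Omega)]-\nu[\mathrm{LP}_r(\Omega)]\le C(n/r)^{(\delta-1)/2}$ for every box constrained problem.*

*Proof.* A univariate polynomial of degree at most $\delta$ that is bounded by 1 on $[-1,1]$ has coefficients bounded by $C$. Applying this along lines through the origin gives $|\phi|\le C$ on $2\Omega$. Applying it to $t\mapsto\phi(\bar x+ty)$, $y\in\Omega$, then gives $\|\psi_k\|\le C$.

The symmetric $k$-linear form with diagonal $\psi_k$ is

$$A(y^1,\dots,y^k)=\frac1{k!}\,\mathbb E\big[\eta_1\cdots\eta_k\,\psi_k(\eta_1y^1+\dots+\eta_ky^k)\big],$$

where the $\eta_i$ are independent uniform signs. It is therefore bounded by $C$ on $\Omega^k$.

Put $y=(x-\bar x)/h$. Each $1\pm y_j$ is a nonnegative combination of 1 and a bound factor of $B$, so $L$ belongs to $\mathcal R_r(\Omega)$ in the variables $y$. Lemma 3 now gives (9). For the last assertion, take $B=\Omega$ and note that $\nu[\mathrm{PP}(\Omega)]\le\phi_0(0)$. $\square$

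Call $x\in\Omega$ *$\varepsilon$-feasible* if $\phi_i(x)\ge-\varepsilon$ for $i=1,\dots,R$. Consider the following procedure.

*Step 0: Initialization.* Let $\Omega$ be the only active box, and set $\nu^*=\infty$.

*Step 1: Selection.* Stop if no box is active. Otherwise, remove any active box $B$. If its center is $\varepsilon$-feasible and has objective value below $\nu^*$, make it the incumbent and update $\nu^*$.

*Step 2: Bounding.* If $\mathrm{LP}_r(B)$ is infeasible or $\nu[\mathrm{LP}_r(B)]\ge\nu^*-\varepsilon$, fathom $B$ and return to Step 1.

*Step 3: Partitioning.* Bisect a longest edge of $B$, make both halves active, and return to Step 1.

**THEOREM 2 (Upper Bound).** *For $\delta\le r\le n$, this procedure generates at most $\big(C\varepsilon^{-1}(n/r)^\gamma\big)^n$ leaves. It either proves that* PP$(\Omega)$ *is infeasible, or returns an $\varepsilon$-feasible point of value at most $\nu[\mathrm{PP}(\Omega)]+\varepsilon$.*

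*Proof.* Let $h=c\,\varepsilon(n/r)^{-\gamma}$, and let $B$ have half-widths at most $h$. We have $(k-1)/2\le k\gamma$ for $k\le\delta$. Hence, for a small enough $c$, (9) gives $|L(\phi_i)-\phi_i(\bar x)|\le\varepsilon$ for all $i$ and all $L\in\mathcal R_r(B)$.

If $\mathrm{LP}_r(B)$ is feasible, it follows that $\bar x$ is $\varepsilon$-feasible and that $\nu[\mathrm{LP}_r(B)]\ge\phi_0(\bar x)-\varepsilon\ge\nu^*-\varepsilon$. So $B$ is fathomed in either case. The tree thus has depth at most $n\lceil\log_2(1/h)\rceil$, and at most $(2/h)^n$ leaves. Finally, every feasible point lies in a fathomed box, and so has value at least $\nu^*-\varepsilon$. $\square$

**REMARK 1.** *Comparison with Enumeration.* The estimate $\|\psi_k\|\le C$ shows that $\phi_0$ varies by at most $Ch$ over a cube of half-width $h\le1$. A grid of $(C/\varepsilon)^n$ points therefore solves the box constrained problem to accuracy $\varepsilon$. The extra factor $(n/r)^{\gamma n}$ in Theorem 2 is the cost of certifying each box by a linear program.

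## 4. Lower Bounds for Arbitrary Linear Bounding Problems

A *linear relaxation of size $S$* of a box $B$ is a set $Q$ of linear functionals on polynomials of degree at most $\delta$, each with $L(1)=1$, having two properties:

* $Q$ contains evaluation at every point of $B$.
* $Q$ is an affine image of a polyhedron defined by at most $S$ inequalities and any number of equations.

The auxiliary variables and the real coefficients are unrestricted. A *scheme of size $S$* assigns such a relaxation $Q(B)$ to every box $B\subseteq\Omega$, before the objective is chosen. It is *monotone* if $B'\subseteq B$ implies $Q(B')\subseteq Q(B)$. Restricting the members of $\mathcal R_r(B)$ to degree $\delta$ gives a monotone scheme of size $(9n/r)^r$.

Given an objective $\phi$, call $B$ *fathomable* if

$$\inf_{L\in Q(B)}L(\phi)\ge\min_\Omega\phi-\varepsilon .$$

Whatever the rules for branching, selecting nodes, and finding incumbents, the leaves of a completed tree are fathomable boxes that cover $\Omega$. Define $\mathcal N(n,s)$ as the least $N$ for which some monotone scheme of size $e^s$ admits such a tree with at most $N$ leaves, for every $\phi$ with $\deg\phi\le\delta$ and $\|\phi\|\le1$.

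Our first step transfers bounds from an arbitrary relaxation to RLT. Below, $\sigma\circ y$ denotes the coordinatewise product.

**LEMMA 4.** *Let $Q$ be a linear relaxation of $[-1,1]^p$ of size $S$, and let $F$ be multilinear and homogeneous of degree $\delta$. Suppose that $T>0$ and that $L(F(\sigma\circ y))\ge-T$ for all $L\in Q$ and $\sigma\in\{-1,1\}^p$. If $t\ge\delta$ and $2^t\ge S+1$, then $L(F)\ge-CT$ for all $L\in\mathcal R_t([-1,1]^p)$.*

*Proof.* For each $\sigma$, the quantity $T+L(F(\sigma\circ y))$ is a nonnegative affine function on the polyhedron that defines $Q$. By Farkas' lemma, it agrees there with a nonnegative combination of 1 and the $S$ slacks. For each $\tau\in\{-1,1\}^p$, fix a point of the polyhedron that represents evaluation at $\tau$. This gives the factorization of Yannakakis (1991),

$$T+F(\sigma\circ\tau)=\sum_{i=0}^Sa_i(\sigma)b_i(\tau),\qquad a_i,b_i\ge0.$$

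On $\{-1,1\}^p$, the function $F$ has mean zero and is at least $-T$, so $\|F\|_1\le2T$. By (4),

$$\|a_i\|_2\|b_i\|_2\le\|T+F\|_2\le CT\qquad\text{for each } i.$$

Moreover, (5) gives $\sum_ia_i\star b_i=T+9^{-\delta}F$. Lemma 2 therefore yields

$$T+9^{-\delta}L(F)\ge-2^{-t}(S+1)CT\ge-CT.\qquad\square$$

We next construct the difficult objectives. For $p\times p$ matrices $H=(H_1,\dots,H_{\delta-1})$ and $D_y=\operatorname{diag}(y)$, put

$$F_H(y)=y^{\mathsf T}H_1D_yH_2\cdots D_yH_{\delta-1}\,y .\tag{10}$$

Replacing the $\delta$ occurrences of $y$ by separate vectors in $[-1,1]^p$ gives a $\delta$-linear form bounded by $p\prod_k\|H_k\|_{\rm op}$. Such chains of matrices go back to Bohnenblust and Hille (1931).

By a *random $H$* we mean that the $H_k$ are strictly upper triangular, with independent standard normal entries above the diagonal. Then $F_H$ is multilinear. Also $F_H(\sigma\circ y)=F_{H^\sigma}(y)$, where $H^\sigma$ is obtained by multiplying each $H_k$ on the left by $D_\sigma$, and the last one also on the right. The tuples $H^\sigma$ and $H$ have the same distribution.

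We use two standard facts (Vershynin, 2018; Ledoux, 2001).

* If a $t\times t$ matrix $G$ has independent centered normal entries of variance at most 1, then for $u>0$,
$$\mathbb P\{\|G\|_{\rm op}>C(\sqrt t+u)\}\le2e^{-u^2}.\tag{11}$$
* If $f$ is a $K$-Lipschitz function of a standard normal vector, with median $\mu$, then for $u>0$,
$$\max\big\{\mathbb P\{f\ge\mu+u\},\ \mathbb P\{f\le\mu-u\}\big\}\le e^{-u^2/(2K^2)}.\tag{12}$$

The next construction combines locally consistent Gaussian rounding, as in Charikar et al. (2009), with products of signs along a chain, as in Tal (2020).

**LEMMA 5.** *Let $p$ be sufficiently large in terms of $\delta$, and let $\delta\le t\le p$. For a random $H$, with probability at least $3/4$ there is an $L\in\mathcal R_t([-1,1]^p)$ with*

$$L(F_H)\le-c\,p^\delta\big(t\log(ep/t)\big)^{-(\delta-1)/2}.$$

*Proof.* Let $V_1,\dots,V_\delta$ be consecutive disjoint intervals of $m=\lfloor p/\delta\rfloor$ indices, and put $\beta=c\,(t\log(ep/t))^{-1/2}$. For a small enough $c$, the following both hold with probability at least $3/4$.

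(a) Every submatrix of every $H_k$ with at most $t$ rows and $t$ columns has operator norm at most $1/\beta$.

(b) $\sum_{j\in V_{k+1}}H_k(i,j)^2\ge m/2$ for every $k<\delta$ and $i\in V_k$.

Here (a) follows from (11) and a union bound over at most $\delta(ep/t)^{2t}$ submatrices. Property (b) follows from the exponential lower tail of the chi-square distribution. Fix such an $H$.

Let $U$ be a set of at most $t$ indices. Independently for each $k<\delta$, draw a centered Gaussian vector, called *link $k$*, with coordinates $\xi_i$ for $i\in U\cap V_k$ and $\zeta_j$ for $j\in U\cap V_{k+1}$. Each of these two groups has identity covariance, and $\mathbb E\,\xi_i\zeta_j=\beta H_k(i,j)$. This covariance matrix is positive semidefinite by (a). For $i\in U$, set

$$y_i=\begin{cases}-\operatorname{sgn}\xi_i,&i\in V_1,\\ \operatorname{sgn}\xi_i\,\operatorname{sgn}\zeta_i,&i\in V_2\cup\dots\cup V_{\delta-1},\\ \operatorname{sgn}\zeta_i,&i\in V_\delta,\\ 0,&\text{otherwise.}\end{cases}$$

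These distributions are consistent under passage to subsets of $U$. We may thus define $L$ on each monomial of degree at most $t$ as its expectation. A product of at most $t$ bound factors involves at most $t$ indices and is a nonnegative random variable. Hence $L\in\mathcal R_t([-1,1]^p)$.

Consider a monomial $y_{i_1}\cdots y_{i_\delta}$ with $i_1<\dots<i_\delta$. It has value zero if it contains an index outside $\bigcup_kV_k$. Otherwise, if it misses some $V_k$, then it meets exactly one side of some link. The signs on that side are independent, symmetric, and independent of the other links, so its value is again zero.

In the remaining case, $i_k\in V_k$ for every $k$. The arcsine formula for signs of Gaussian variables then gives the value

$$-\prod_{k<\delta}\frac2\pi\arcsin\big(\beta H_k(i_k,i_{k+1})\big).$$

Since $u\arcsin(\beta u)\ge\beta u^2$ when $|\beta u|\le1$, summing over $i_\delta,\dots,i_1$ in turn and using (b) gives

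$$L(F_H)\le-(2\beta/\pi)^{\delta-1}\,m\,(m/2)^{\delta-1}.\qquad\square$$

Lemmas 4 and 5 defeat any one relaxation. A branch and bound algorithm, however, chooses its boxes after seeing the objective. We therefore need a failure probability small enough for a union bound over boxes.

For the rest of this section, let $s\ge\delta$ and suppose that $q=n/s\ge q_0$, where $q_0$ is sufficiently large in terms of $\delta$. Put

$$\lambda=\log q,\qquad r=\lceil s\rceil,\qquad p=\lceil n/\lambda\rceil,\qquad M=n^{(\delta+1)/2}q^{(\delta-1)/2}\lambda^{-2\delta}.\tag{13}$$

Call a tuple of strictly upper triangular matrices of order at most $n$ *regular* if $\|H_k\|_{\rm op}\le C_0\sqrt n$ for all $k$. By (11), we can fix $C_0=C_0(\delta)$ so that a random $H$ is regular with probability at least $1-4^{-n}$.

**LEMMA 6.** *Let $Q$ be a linear relaxation of $[-1,1]^p$ of size $q^{5s}$, each member of which extends to a member of $\mathcal R_{2r}([-1,1]^p)$. Put $Z(H)=\max_{L\in Q}\{-L(F_H)\}$. Then, for a random $H$,*

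$$\mathbb P\{H\text{ is regular and }Z(H)\le M\}\le\exp(-nq^{1/3}).$$

*Proof.* By (3), $Q$ is a polytope, so the maximum exists. We first show that, on regular tuples, $Z$ is Lipschitz in the Frobenius norm with constant

$$K=Cn^{\delta/2}q^{(\delta-1)/2-1/4}.\tag{14}$$

By changing one matrix at a time, it suffices to prove a bound of this form for $|L(F_H)|$, $L\in Q$, when one matrix $H_k=\Delta$ has Frobenius norm 1 and the others have operator norm at most $C_0\sqrt n$. Separating the singular values that exceed $q^{-1/4}$, write

$$\Delta=\Delta'+\sum_i\kappa_iu_iv_i^{\mathsf T},\qquad\|\Delta'\|_{\rm op}\le q^{-1/4},\qquad\sum_i\kappa_i\le q^{1/4},$$

where $\kappa_i>0$ and $u_i,v_i$ are unit vectors.

With $\Delta'$ in position $k$, the multilinear form associated with (10) is bounded by $Cn^{\delta/2}q^{-1/4}$. By Lemma 3 and $p/r\le q$, its contribution has the order (14).

With $u_iv_i^{\mathsf T}$ in position $k$, the polynomial (10) factors as $fg$. Here $f$ and $g$ are diagonals of multilinear forms of degrees $k$ and $\delta-k$, bounded by $Cn^{k/2}$ and $Cn^{(\delta-k)/2}$, respectively. Set

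$$\alpha=Cn^{k/2}q^{(k-1)/2},\qquad\alpha'=Cn^{(\delta-k)/2}q^{(\delta-k-1)/2}.$$

By Lemma 3 and Farkas' lemma, $\alpha\pm f$ and $\alpha'\pm g$ are nonnegative combinations of products of at most $r$ bound factors. Since $L$ extends to $\mathcal R_{2r}$, identity (2) gives

$$|L(fg)|\le\alpha\alpha'\le Cn^{\delta/2}q^{(\delta-2)/2}.$$

Summing with the weights $\kappa_i$ proves (14).

Now extend $Z$ from the regular tuples to a $K$-Lipschitz function $\tilde Z$ on all strictly upper triangular tuples, and let $\mu$ be a median of $\tilde Z$. For $q\ge q_0$,

$$M^2/(2K^2)\ge c\,nq^{1/2}\lambda^{-4\delta}\ge nq^{1/3}.$$

By (12), it therefore suffices to prove that $\mu>2M$.

Suppose that $\mu\le2M$. With probability at least $1-2^p\big(4^{-n}+e^{-nq^{1/3}}\big)>1/2$, every $H^\sigma$ is regular and satisfies $Z(H^\sigma)\le3M$. Let $t=\lceil8s\lambda\rceil$. Then $\delta\le t\le p$, $\ 2^t\ge q^{5s}+1$, and $t\log(ep/t)\le Cs\lambda^2$. Choose an $H$ in the preceding event for which the conclusion of Lemma 5 also holds. Lemma 4, with $T=3M$, yields

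$$CM\ge c\,p^\delta(s\lambda^2)^{-(\delta-1)/2}\ge c\,\lambda M .$$

This is false when $q_0$ is large. $\square$

**THEOREM 3 (Lower Bound).** *Let $s\ge\delta$ and $q=n/s\ge q_0(\delta)$.*

(i) *For every linear relaxation $Q$ of $\Omega$ of size $e^s$, there is a polynomial $\phi$ with $\deg\phi\le\delta$ and $\|\phi\|\le1$ such that*

$$\inf_{L\in Q}L(\phi)\le-c\,q^{(\delta-1)/2}(\log q)^{-2\delta}.$$

(ii) *For every monotone scheme of size $e^s$, there is a polynomial $\phi$ with $\deg\phi\le\delta$ and $\|\phi\|\le1$ such that, for every $\varepsilon\in(0,1]$, any cover of $\Omega$ by fathomable boxes has at least $\big(c\,q^\gamma(\log q)^{-3}\big)^n$ members.*

*Proof.* Observe first that $e^s+\binom{2n+2r}{2r}\le q^{5s}$.

For (i), restrict $Q$ to polynomials in the first $p$ variables, and retain the members that extend to $\mathcal R_{2r}([-1,1]^p)$. Lemma 6 supplies a regular $H$ with $Z(H)>M$. Since $\|F_H\|\le C_1n^{(\delta+1)/2}$, where $C_1=C_0^{\delta-1}$, we may take $\phi=F_H/(C_1n^{(\delta+1)/2})$.

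For (ii), let $h=q^{-\gamma}\lambda^3<1$. Measure volume relative to $\Omega$, so that a box has volume $\prod_jw_j$. Call a box *dyadic* if each edge is obtained from $[-1,1]$ by repeated bisection. Call a dyadic box *large* if its volume is at least $h^{n-p}$. We will find one objective for which no large box is fathomable.

The bisection depths of the edges of a large box sum to at most $d=\lfloor n\log_2(1/h)\rfloor$. The number of large boxes is therefore at most

$$\binom{d+n}{n}2^d\le2^{2d+n}\le(2q)^n.\tag{15}$$

Each large box $B$ has at least $p$ half-widths that are at least $h$. Fix a set $W$ of $p$ such coordinates, depending only on $B$, and define

$$B'=\{x:\ |x_j-\bar x_j|\le h\text{ for }j\in W,\ \ x_j=\bar x_j\text{ for }j\notin W\}\subseteq B.$$

Let $Q_B$ consist of the members of $Q(B)$ that extend to $\mathcal R_{2r}(B')$. Restricting them to polynomials in $y=(x_W-\bar x_W)/h$ gives a relaxation to which Lemma 6 applies.

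Draw a random tuple $H$ of order $n$. Its principal submatrices on $W$ form a random tuple $H^W$ of order $p$, which is regular whenever $H$ is. We have $4^{-n}+(2q)^n\exp(-nq^{1/3})<1$. Hence, by Lemma 6 and (15), there is a regular $H$ with the following property: for every large $B$, some $L\in Q_B$ satisfies

$$L(F_{H^W}(y))<-M.\tag{16}$$

Set $\phi=F_H/(C_1n^{(\delta+1)/2})$, so that $\|\phi\|\le1$. Fix a large $B$ and an $L$ as in (16), and expand $\phi$ about $\bar x$ as in Theorem 1.

Since $\phi$ is homogeneous, $\psi_\delta=\phi$. By (3) applied to $B'$, the functional $L$ vanishes on each monomial in $x-\bar x$ that involves an index outside $W$. Thus

$$L(\psi_\delta(x-\bar x))<-\frac{h^\delta M}{C_1n^{(\delta+1)/2}}=-\frac{\lambda^\delta}{C_1}.$$

For $k<\delta$, we have $(k-1)/2-k\gamma\le-1/(2\delta)$. Hence (9), applied to $B'$, gives

$$\sum_{k<\delta}|L(\psi_k(x-\bar x))|\le C\lambda^{3\delta}q^{-1/(2\delta)}\le1 .$$

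It follows that

$$L(\phi)\le2-\lambda^\delta/C_1<-2\le\min_\Omega\phi-\varepsilon,\tag{17}$$

and so $B$ is not fathomable.

Finally, every subinterval of $[-1,1]$ of positive length contains a dyadic interval at least one quarter as long. A box of volume at least $4^nh^{n-p}$ therefore contains a large box, and by monotonicity it is not fathomable. A cover by fathomable boxes must consequently have at least $4^{-n}h^{-n}h^p$ members. Since $h^p\ge q^{-p}\ge e^{-2n}$, this proves (ii). $\square$

**THEOREM 4 (Optimal Tradeoff).** *Let $s\ge\delta\log(9n)$ and $q=n/s\ge q_0(\delta)$. Then*

$$\big(c\,q^\gamma(\log q)^{-3}\big)^n\le\mathcal N(n,s)\le\big(C\varepsilon^{-1}(q\log q)^\gamma\big)^n .$$

*The upper bound is attained by bisection with an RLT scheme whose root gap on box constrained problems is at most $C(q\log q)^{(\delta-1)/2}$. In particular,* (1) *holds for fixed $\delta$ and $\varepsilon$.*

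*Proof.* The lower bound is Theorem 3(ii). Let $r'$ be the largest integer in $[1,n]$ with $r'\log(9n/r')\le s$. Then $\delta\le r'<n$, and RLT of order $r'$ has size at most $e^s$. Maximality gives $2r'\log(9n/r')>s$, whence $n/r'\le Cq\log q$. Theorems 1 and 2 complete the proof. $\square$

**REMARK 2.** *The Assumptions on the Scheme.* Monotonicity enters only in the last paragraph of the proof of Theorem 3. It can be dropped if every branching step is a bisection, since all boxes are then dyadic. Independence of the objective cannot be dropped, because the single inequality $L(\phi)\ge\min_B\phi$ is valid and closes the gap. The lower bound does cover any method that adaptively selects subsets or surrogates of the constraints of a monotone scheme of size $e^s$, since this can only weaken its bounds.

**REMARK 3.** *Vertex Optima.* The objective constructed above is multilinear, so it could be minimized by inspecting the vertices of $\Omega$. This feature is not essential. Replace $\phi$ by $\frac13\big(\phi+\frac2n\sum_jx_j^2\big)$. The new objective has norm at most 1 and is strictly convex in each variable separately. It is positive at every vertex and zero at the origin. Since $L(x_j^2)\le1$ for $L\in Q_B$, the conclusion of (17) persists after enlarging $q_0$.

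## 5. An Illustrative Example

We first carry out the expansion of Lemma 1 for $a=1+\sigma_1\sigma_2$ and $b=1+\tau_1\tau_2$. Here $a_0=b_0=|a_1|=|b_1|=1$, so the first part of (7) equals $8/9$. In the second part,

$$a_1^{[\eta]}\star b_1^{[\eta']}=\tfrac14\big(\tfrac89+\tfrac19(1+\eta\eta'z_1)\big).$$

Collecting terms gives

$$a\star b=1+\frac{z_1z_2}{81}=\frac89+\frac4{81}\sum_{v=\pm1}(1+vz_2)+\frac1{162}\sum_{v=\pm1}(1+vz_1)(1+vz_2).$$

The weight is $(72+32+16)/81=40/27$, which is below $\|a\|_2\|b\|_2=2$.

Next, consider box constrained cubic programs, for which $\gamma=1/3$. The table gives the best worst-case performance of a monotone scheme at a fixed tolerance. RLT attains each entry.

| Inequalities per node | Root gap | Number of leaves |
|---|---|---|
| $n^4$ | $n^{1+o(1)}$ | $n^{(1/3+o(1))n}$ |
| $\exp(\sqrt n)$ | $n^{1/2+o(1)}$ | $n^{(1/6+o(1))n}$ |
| $\exp(n/\log n)$ | $(\log n)^{1+o(1)}$ | $(\log n)^{(1/3+o(1))n}$ |
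| $\exp(\Theta(n))$ | $O(1)$ | $2^{O(n)}$ |

The first row is already attained by the products of order three. It is unchanged if $n^4$ is replaced by any larger size of the form $\exp(n^{o(1)})$.

## 6. Conclusions and Further Considerations

For box constrained polynomial programs of fixed degree and fixed relative accuracy, we have identified the exponent that governs the exchange between relaxation size and rectangular branching. Among monotone linear schemes fixed before the objective, bound factor products attain this exponent throughout the range of Theorem 4. The original relaxation of Sherali and Tuncbilek, used with bisection, already has the best exponent available at polynomial size. A worst-case tree of size $2^{O(n)}$ is possible precisely when relaxations of size $2^{\Omega(n)}$ are permitted.

These conclusions are asymptotic, and the difficult objectives are dense. They do not preclude large gains from additional constraints on sparse or otherwise structured problems. The logarithmic factors in Theorem 4 remain to be settled. The lower bound also does not cover semidefinite relaxations or branching on general hyperplanes, and the corresponding tradeoffs over the full range of sizes are natural subjects for further work.
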